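# Sample Complexity of Residual Networks at Unbounded Depth and Large Weight Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Residual networks can be made arbitrarily deep, so it is natural to measure their capacity by the total norm $R$ of their weights. Known depth-independent generalisation bounds either grow exponentially in $R$ or hold only when $R$ is small. We determine the true dependence on $R$ for networks of width $d$ with a bounded analytic activation, such as tanh. For $\log d\ll R\ll d^2$ we prove that the sample complexity is
$$\exp\Big((1+o(1))\sqrt{R\log(d^2/R)}\Big).$$
The upper and lower bounds agree in the leading constant, and they hold for the spectral, Frobenius and entrywise $\ell_1$ norms alike. For tanh networks of fixed width the sample complexity is polynomial in $R$, of degree $d\pm3$. The upper bound comes from applying the Schwarz lemma to a series expansion of the network at many scales. We also show that the exponential dependence is real for ReLU, GELU and hard tanh, so neither boundedness nor smoothness of the activation can be dropped.

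## 1 Introduction

A supervised learner must turn finitely many examples into a predictor that performs well on new data. Residual networks do this with hundreds of layers (He et al., 2016), and neural ODEs do it with a continuum of layers (Chen et al., 2018). Counting parameters says nothing in this limit, so the theory controls the size of the weights instead. However, it is not known how many examples a given weight norm requires.

We study this question for the recursion $x_l=x_{l-1}+A_l\sigma(x_{l-1})$ with $\sum_l\|A_l\|\le R$. The product of the Lipschitz constants of its layers can approach $e^R$, and this factor enters the existing bounds. For depth $L$ and $n$ examples, the theorem of Bartlett et al. (2017) gives a generalisation gap of order $Re^R\log d\,\sqrt{L/n}$. Marion (2023) removes the depth for weights that vary slowly from layer to layer. His bound has rate $n^{-1/4}$, and he notes that both bounds are exponential in $R$.

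A second approach comes from control theory. Hanson and Raginsky (2024) treat the weights as a control input and expand the network in a Chen–Fliess series. This gives the rate $n^{-1/2}$ with no regularity of the weights in depth. It applies only while the series converges, which requires $R$ to be below a constant. They identify this restriction as a barrier. They suggest cutting the network into slices, and observe that bounds for the resulting compositions tend to be difficult or conservative.

We settle the large-norm problem for bounded analytic activations. Once $R\gg\log d$, the exponential factor is not the right one, and we identify what replaces it. Two effects determine the answer: **1)** a norm budget $R$ lets the network amplify a signal of size $e^{-R}$, but no smaller one, and **2)** writing $N$ independent signals forces the layers to be so small that each signal is superpolynomially small in $N$. To our knowledge, these are the first depth-independent bounds for this model that are subexponential in $R$, and the first with a matching lower bound.

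## 2 Background and Mathematical Preliminaries

We first recall the measures of capacity that we bound, and then the finite differences used in our constructions. Logarithms are natural unless a base is shown.

### 2.1 Shattering and Entropy

A class $\mathcal F$ of real functions **$\gamma$-shatters** points $x^1,\dots,x^N$ if there are thresholds $t_1,\dots,t_N$ with the following property. For every $S\subset\{1,\dots,N\}$, some $f\in\mathcal F$ has $f(x^i)\ge t_i+\gamma$ for $i\in S$ and $f(x^i)\le t_i-\gamma$ for $i\notin S$. The largest such $N$ is the fat-shattering dimension $\operatorname{fat}_\gamma(\mathcal F)$, which governs distribution-free sample complexity (Alon et al., 1997).

We say that $\mathcal F$ **memorises** a set of points if it realises every labelling in $\{0,1\}^N$ exactly. A memorised set is $\gamma$-shattered for every $\gamma\le1/2$.

The **entropy** $H(\epsilon)$ is the logarithm of the least number of sets of sup-norm diameter at most $\epsilon$ that cover $\mathcal F$. Functions that realise different sets $S$ are at distance at least $2\gamma$, so
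$$\operatorname{fat}_\gamma(\mathcal F)\le H(\gamma)/\log2.\tag{1}$$

### 2.2 Finite Differences

Write $\Delta_h\sigma(z)=\sigma(z+h)-\sigma(z)$. For smooth $\sigma$,
$$\Delta_{h_1}\cdots\Delta_{h_k}\sigma(z)=\sum_{S\subset\{1,\dots,k\}}(-1)^{k-|S|}\sigma\Big(z+\sum_{q\in S}h_q\Big)=\int_0^{h_1}\!\!\cdots\!\int_0^{h_k}\sigma^{(k)}\Big(z+\sum_q t_q\Big)dt.\tag{2}$$
This expression vanishes as soon as one step $h_q$ is zero. A signed sum of neurons can therefore test $k$ conditions at once.

## 3 Model for Norm-Bounded Deep Residual Networks

### 3.1 Networks of Arbitrary Depth

A network of width $d$ is a finite sequence of matrices $A_1,\dots,A_L\in\mathbb R^{d\times d}$. It computes
$$x_0=x,\qquad x_l=x_{l-1}+A_l\,\sigma(x_{l-1}),\tag{3}$$
where $\sigma$ acts coordinatewise. Its output is the first coordinate of $x_L$.

**Definition 1.** $\mathcal F(d,R)$ is the class of functions on $\mathbb R^d$ computed by networks of any depth with $\sum_l\|A_l\|\le R$.

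Up to the choice of readout, this is the residual model of Marion (2023), with $A_l=W_l/L$ and no constraint relating successive layers.

### 3.2 Continuous Depth

The neural ODE $\dot x=A(t)\sigma(x)$ with $\int\|A(t)\|\,dt\le R$ is Example 3 of Hanson and Raginsky (2024). Its output is a pointwise limit of Euler schemes in $\mathcal F(d,R)$. Taking pointwise closures does not change the diameter of a set, so all our upper bounds apply to it.

## 4 Main Result: Sample Complexity as a Function of the Norm

We make two assumptions.

**Assumption 1.** The activation $\sigma:\mathbb R\to\mathbb R$ extends to a bounded holomorphic function on a horizontal strip around the real axis. It satisfies $\sigma(0)=0$, $\sigma'(0)=1$ and $|\sigma'|\le1$ on $\mathbb R$.

This holds for tanh, sine, arctangent and the rescaled error function.

**Assumption 2.** The norm $\|\cdot\|$ is at least the $\ell_p$ operator norm for some $p\in[1,\infty]$. A matrix whose only nonzero entry is $a$ has norm $|a|$.

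This holds for the spectral, Frobenius, nuclear and entrywise $\ell_1$ norms.

> **Theorem 1.** Under Assumptions 1 and 2, fix $\gamma\in(0,1/2]$ and let $V=\operatorname{fat}_\gamma(\mathcal F(d,R))$.
>
> **(a)** If $d\to\infty$, $R/\log d\to\infty$ and $R/d^2\to0$, then
> $$\log V=(1+o(1))\sqrt{R\log(d^2/R)}.$$
>
> **(b)** If $d\to\infty$ and $R=\Theta(d^2)$, then $\log V=\Theta(d)$.
>
> **(c)** Let $\sigma=\tanh$. There are $c,C>0$, depending only on $\gamma$, such that whenever $d\ge4$ and $u=R/d^2\ge C$,
> $$\Big(\frac{cu}{\log u}\Big)^{d-3}\le V\le(Cu)^{d+3}.$$
>
> Each lower bound is attained by a memorised set of inputs of $\ell_1$ norm at most one.

In case (a) the exponent is $o(R)$. The sample complexity is thus smaller than every fixed power of the Lipschitz bound $e^R$. Read in the other direction, the theorem says that memorising $N$ well-chosen points in this regime takes total norm
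$$(1+o(1))\frac{\log^2N}{2\log(d/\log N)}.$$

The proof is completed in Appendix D. It has three steps.

1. We multiply all weights by a complex number $\lambda$ and expand the network in powers of $\lambda$. At every depth, the terms of order at most $j$ lie in one space, of dimension roughly $\binom{d+j}{j}$ (Appendix A).
2. We halve the network repeatedly and record a truncated expansion of every piece, keeping more terms for larger pieces. By the Schwarz lemma, the gains in accuracy from the different scales multiply, while their description lengths only add (Appendix B).
3. For the lower bound, one hidden coordinate traverses a tree of linear functions of the activated input, with geometrically shrinking edges. Finite differences along the tree isolate single inputs, and the remaining norm amplifies the result (Appendix C).

Steps 2 and 3 both produce the sum $1+2+\dots+k$ in an exponent. This is why the constants agree.

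## 5 Consequences and Comparisons

We first turn the theorem into a statement about learning. We then examine the roles of the activation and of the block structure.

### 5.1 Generalisation

**Corollary 2.** Consider any data distribution, and any loss that takes values in $[0,1]$ and is 1-Lipschitz in the prediction. For $n$ independent examples,
$$\mathbb E\sup_{f\in\mathcal F(d,R)}\big|\operatorname{risk}(f)-\widehat{\operatorname{risk}}_n(f)\big|\le\sqrt{K/n}.$$
Here $K=\exp\big((1+o(1))\sqrt{R\log(d^2/R)}\big)$ in case (a), and $K=(Cu)^{d+3}$ in case (c).

Conversely, let $N$ be the size of the memorised set in Theorem 1, and let $n\le N/2$. Every learning algorithm has expected absolute error at least $1/4$ on some distribution that is labelled without noise by a member of $\mathcal F(d,R)$.

### 5.2 Activations with Exponential Sample Complexity

**Proposition 3.** Let $d\ge4$, and let $\sigma$ be ReLU, GELU, SiLU or hard tanh. Under Assumption 2 there is $c>0$ such that $\operatorname{fat}_{1/2}(\mathcal F(d,R))\ge e^{cR}$ for all large $R$.

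GELU is analytic but unbounded, and hard tanh is bounded but not smooth. At width four, replacing tanh by hard tanh changes the sample complexity from polynomial to at least exponential. An argument that uses only the Lipschitz constant and the range of the activation cannot detect this difference.

### 5.3 Blocks with Trainable Inner Weights

The polynomial bound at fixed width persists for two-layer residual blocks.

**Proposition 4.** Under Assumption 1, consider networks on $[-1,1]^d$ built from any number of blocks
$$x\mapsto x+\sum_\mu v_\mu\,\sigma(w_\mu\cdot x+b_\mu),$$
each with any number of neurons. Suppose that $\|w_\mu\|_1\le1$ for every neuron, and that the sum of $\|v_\mu\|_\infty$ over the whole network is at most $R$, where $R\ge1$. Then the first output coordinate has $\operatorname{fat}_\gamma\le C_{d,\sigma,\gamma}R^{2d+2}$.

Both propositions are proved in Appendix F.

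## 6 Discussion

We have determined how the sample complexity of arbitrarily deep residual networks grows with their total weight norm. For bounded analytic activations its logarithm is asymptotic to $\sqrt{R\log(d^2/R)}$ when $\log d\ll R\ll d^2$. At fixed width it is polynomial in $R$.

Some questions remain. We do not determine the leading constant when $R=\Theta(d^2)$, or the exact degree in case (c). We also do not treat $R=O(\log d)$, where the choice of matrix norm may matter. Finally, our memorising networks are very deep. For moderate depth, parameter counting gives a smaller bound, and the joint dependence on depth and norm is open. Appendix E discusses further related work.

# Appendix

Under Assumption 1 we fix $\rho\in(0,1]$ and $B\ge1$ such that $|\sigma|,|\sigma'|\le B$ on $|\operatorname{Im}z|<\rho$. We also fix $\beta\in(0,1/2]$ such that $\sigma(y)\ge y/2$ on $[0,\beta]$. Unless stated otherwise, $C$ depends only on $\sigma$ and may change between occurrences. For vectors, $|\cdot|$ is the $\ell_\infty$ norm, and $\|A\|_\infty$ is the corresponding operator norm.

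## A Series Expansion in the Weights

The **size** of a network $\mathbf A=(A_1,\dots,A_L)$ is $\sum_l\|A_l\|_\infty$. Let $\Phi_{\mathbf A}(\lambda,x)$ be the final state of (3) with weights $\lambda A_l$, and put $U_{\mathbf A}=\Phi_{\mathbf A}-x$.

Let $\mathcal P_i$ be the real span of the functions
$$\prod_{v=1}^i\sigma^{(c_v)}(x_{a_v}),\qquad a_v\in\{1,\dots,d\},\quad c_v\ge0,\quad \sum_vc_v=i-1.$$
Let $\mathcal T_j$ be the space of maps $\sum_{i=1}^j\lambda^iP_i(x)$ in which all $d$ coordinates of $P_i$ lie in $\mathcal P_i$. Write $D_j=\dim\mathcal T_j$, so that $D_j\ge D_1=d^2$.

**Lemma 5.** For every network, the Taylor polynomial $T_jU_{\mathbf A}$ of degree $j$ in $\lambda$ belongs to $\mathcal T_j$. Moreover,
$$D_j\le d\,4^j\binom{d+j}{j},\qquad\text{and for tanh also}\qquad D_j\le dj\binom{d+2j}{d}.$$

*Proof.* We use induction on the depth, starting from $U=0$. Adding a layer replaces $U$ by $U+\lambda A\sigma(x+U)$, and
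$$\sigma(x_a+U_a)=\sum_{c\ge0}\sigma^{(c)}(x_a)\,U_a^c/c!.$$
Each new contribution to the coefficient of $\lambda^i$ is therefore $\sigma^{(c)}(x_a)$ times members of $\mathcal P_{i_1},\dots,\mathcal P_{i_c}$, where $\sum_v i_v=i-1$. Such a product has $i$ factors and total derivative order $c+\sum_v(i_v-1)=i-1$. It lies in $\mathcal P_i$.

To count, sort the indices $a_v$. There are $\binom{d+i-1}{i}$ choices for them, and $\binom{2i-2}{i-1}\le4^i$ choices for the $c_v$. Summing over $i\le j$ gives the first bound.

For tanh, $\sigma^{(c)}$ is a polynomial of degree $c+1$ in $\sigma$. Hence $\mathcal P_i$ consists of polynomials of degree at most $2i-1$ in $\sigma(x_1),\dots,\sigma(x_d)$, which gives the second bound. ∎

## B Tracking Expansions Across Scales

Fix a number of scales $Q\ge1$, and set
$$r=\frac{\rho}{B(Q+2)},\qquad\rho_q=\frac{q\rho}{Q+2},\qquad\|U\|_q=\sup\{|U(\lambda,x)|:|\lambda|\le r,\ |\operatorname{Im}x|\le\rho_q\}.$$

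Suppose that $\mathbf A$ has size at most one, $|\lambda|\le r$, and $|\operatorname{Im}x|\le\rho_q$ with $q\le Q$. By induction on the layers, every intermediate state lies within $rB\le1/3$ of $x$. This has three consequences.

- Every intermediate state has imaginary part at most $\rho_{q+1}<\rho$.
- $U_{\mathbf A}$ is holomorphic near the set in question, and $\|U_{\mathbf A}\|_q\le1/3$.
- On the convex set $|\operatorname{Im}x|\le\rho_q$, the map $\Phi_{\mathbf A}(\lambda,\cdot)$ has Lipschitz constant at most $\exp(\operatorname{size}(\mathbf A)/3)$.

Partition the networks of size at most one so that $\|U_{\mathbf A}-U_{\mathbf A'}\|_q\le\epsilon$ within each cell. Let $H_q(\epsilon)$ be the logarithm of the least possible number of cells. Then $H_Q(1)=0$.

**Lemma 6.** For $1\le q\le Q$, $j\ge1$ and $\epsilon>0$,
$$H_{q-1}(2^{3-j}\epsilon)\le2H_q(\epsilon)+3D_j\log\big(1+4j2^j/\epsilon\big).$$

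*Proof.* Put $\epsilon'=2^{-j}\epsilon$. Cauchy's estimate gives $\|T_jU_{\mathbf A}\|_q\le j$. By the usual volume bound, the ball of radius $j$ in $(\mathcal T_j,\|\cdot\|_q)$ can be split into at most $(1+4j/\epsilon')^{D_j}$ sets of diameter at most $\epsilon'$. We call these the Taylor cells.

Suppose that two networks lie in the same cell of the partition defining $H_q(\epsilon)$, and also in the same Taylor cell. Let $W=U_{\mathbf A}-U_{\mathbf A'}$. Then $\|T_jW\|_q\le\epsilon'$ and $\|W-T_jW\|_q\le2\epsilon$. The function $W-T_jW$ vanishes to order $j+1$ at $\lambda=0$. The Schwarz lemma, applied to each coordinate, gives
$$|W(\lambda,x)|\le\epsilon'+2^{-j-1}\cdot2\epsilon=2\epsilon'\qquad\text{for }|\lambda|\le r/2,\ |\operatorname{Im}x|\le\rho_q.\tag{4}$$

Now write any network of size at most one as $(\mathbf A^-,A,\mathbf A^+)$. Here $A$ is the first layer at which the running size exceeds $1/2$. If there is no such layer, take $A=0$ and $\mathbf A^+$ empty. Both $\mathbf A^-$ and $\mathbf A^+$ have size at most $1/2$.

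Label the network by the two cells of $2\mathbf A^-$, the two cells of $2\mathbf A^+$, and the Taylor cell of the one-layer network $A$. The logarithm of the number of labels is at most the right side of the lemma.

Take two networks with the same label. Since $\Phi_{\mathbf A^\pm}(\lambda,\cdot)=\Phi_{2\mathbf A^\pm}(\lambda/2,\cdot)$, inequality (4) shows that their outer pieces differ by at most $2\epsilon'$ in $\|\cdot\|_q$. For a single layer $U=T_jU$, so their middle pieces differ by at most $\epsilon'$.

If $|\operatorname{Im}x|\le\rho_{q-1}$, all intermediate states of both networks have imaginary part at most $\rho_q$, so these bounds apply at those states. The three errors are amplified by at most $e^{1/3}$. The outputs therefore differ by at most $5e^{1/3}\epsilon'\le8\epsilon'$. ∎

**Lemma 7.** Let $R\ge1$ and $\epsilon\in(0,1]$. Let $j_1,\dots,j_Q$ be positive integers with sum $J$. There is a constant $C_0$, depending only on $\sigma$, such that if
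$$J\log2\ge R+\log(1/\epsilon)+C_0\big(Q+\log(dR)\big),\tag{5}$$
then the entropy of $\mathcal F(d,R)$ satisfies
$$H(\epsilon)\le C\,dR\,QJ\sum_{q=1}^Q2^qD_{j_q}.\tag{6}$$

*Proof.* Let $\epsilon_Q=1$ and $\epsilon_{q-1}=2^{3-j_q}\epsilon_q$, so that $\epsilon_0=2^{3Q-J}$. We have $2^{j_q}/\epsilon_q\le2^J$ and $\log(1+4J2^J)\le3J$. Applying Lemma 6 for $q=Q,\dots,1$ gives
$$H_0(\epsilon_0)\le\sum_q2^{q-1}\cdot9JD_{j_q}\le5J\sum_q2^qD_{j_q}.$$

By Assumption 2, a network in $\mathcal F(d,R)$ has size at most $dR$. Cut it greedily into a maximal block of size at most $r$, then one layer, then another maximal block, and so on. A block and the layer after it have total size greater than $r$. After padding with identity maps, there are $M$ blocks and $M$ single layers, where
$$M=\lfloor dR/r\rfloor+1\le CdRQ.$$
For large enough $C_0$, condition (5) gives $2Mde^R\epsilon_0\le\epsilon$ and $2RdB\le2^J$.

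Label each block $\mathbf A$ by the cell of $\mathbf A/r$ in the partition defining $H_0(\epsilon_0)$. Taking $\lambda=r$ shows that blocks with equal labels differ by at most $\epsilon_0$ on $\mathbb R^d$.

Label each single layer by locating its entries, which lie in $[-R,R]$, in intervals of length $\epsilon_0/(dB)$. Layers with equal labels also differ by at most $\epsilon_0$. The logarithm of the number of such labels is at most $d^2\log(1+4^J)\le2Jd^2$.

Take two networks whose labels all agree. Replace the pieces of the first by those of the second, one at a time, starting at the input. Each replacement creates an error of $\ell_p$ norm at most $d\epsilon_0$. The remaining layers have $\ell_p$ Lipschitz constant at most $\prod_l(1+\|A_l\|)\le e^R$. The outputs thus differ by at most $2Mde^R\epsilon_0\le\epsilon$. Counting the labels gives (6). ∎

## C Memorising with Small Weights

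All layers in this appendix have a single nonzero entry. By Assumption 2, the total norm is the sum of the absolute values of these entries.

**Lemma 8.** Let $x^1,\dots,x^N$ be inputs whose first two coordinates vanish. Let $s^n\in\mathbb R^{d-2}$ be $\sigma$ applied to the remaining coordinates of $x^n$. Let $0<\eta\le\beta$ and $\xi\in\{0,1\}^N$.

Suppose that a closed polygon $0=w_0,w_1,\dots,w_M=0$ in $\mathbb R^{d-2}$ has $\ell_1$ length $\mathcal L$, and that there are numbers $c_\mu$ with
$$\sum_\mu|c_\mu|\le1,\qquad\sum_\mu c_\mu\,\sigma(w_\mu\cdot s^n)=\eta\,\xi_n\quad\text{for all }n.$$
Then a network of total norm at most $\mathcal L+\log(1/\eta)+C$ outputs $\xi_n$ on each $x^n$.

*Proof.* Call the first two coordinates $z$ and $y$. The other coordinates are never changed.

For $\mu=1,\dots,M$, add $(w_\mu-w_{\mu-1})\cdot s$ to $z$, one summand per layer, and then add $c_\mu\sigma(z)$ to $y$. This costs at most $\mathcal L+1$. It ends with $z=0$ and $y=\eta\xi_n$.

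Next take a partition $\eta=y_0<\dots<y_I=\beta$. Apply the layers $y\mapsto y+a_i\sigma(y)$ with $a_i=(y_{i+1}-y_i)/\sigma(y_i)$. Together they fix $0$ and send $\eta$ to $\beta$. Their cost is a Riemann sum. Since $\sigma(y)=y+O(y^2)$, a fine enough partition has cost at most
$$1+\int_\eta^\beta\frac{dy}{\sigma(y)}\le\log(1/\eta)+C.$$
Finally, add $\sigma(y)/\sigma(\beta)$ to $z$. ∎

### C.1 A Tree with Shrinking Edges

**Lemma 9.** Let $k\ge2$ and $m\ge1$ be integers, and put $h_q=\beta(m+1)^{-q}$. There is $z_0\in[0,Ck^2]$ such that
$$|\Delta_{h_1}\cdots\Delta_{h_k}\sigma(z_0)|\ge(Ck^2)^{-k}(m+1)^{-k(k+1)/2}.$$

*Proof.* We use the inequality of Ehlich–Zeller and Rivlin–Cheney, as stated by Nisan and Szegedy (1994). If a real polynomial satisfies $b_1\le P(i)\le b_2$ for all integers $0\le i\le T$, and $|P'|\ge c$ at some point of $[0,T]$, then
$$\deg P\ge\sqrt{cT/(c+b_2-b_1)}.$$

Let $P$ be the polynomial of degree less than $k$ that agrees with $i\mapsto\sigma(i\beta)$ at $i=0,\dots,k-1$. Then $P(1)-P(0)\ge\beta/2$. With $T=\lceil k^2(\beta+8B)/\beta\rceil$, the inequality rules out $|P|\le2B$ on $\{0,\dots,T\}$. Hence $e_i=\sigma(i\beta)-P(i)$ exceeds $B\ge1$ in absolute value for some $i\le T$.

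The sequence $e_i$ vanishes for $i<k$, and its $k$-th difference is $\Delta_\beta^k\sigma(i\beta)$. Summing $k$ times shows that $|\Delta_\beta^k\sigma(i\beta)|\ge T^{-k}$ for some $0\le i\le T$.

The operator $\Delta_\beta$ is a sum of $(m+1)^q$ translates of $\Delta_{h_q}$, with shifts in $[0,\beta]$. Therefore $\Delta_\beta^k\sigma(i\beta)$ is a sum of $(m+1)^{k(k+1)/2}$ values of $\Delta_{h_1}\cdots\Delta_{h_k}\sigma$ at points of $[0,(T+k)\beta]$. Take the one of largest absolute value. ∎

**Lemma 10.** Let $k\ge2$, $m\ge1$ and $d\ge km+3$. The class $\mathcal F(d,R)$ memorises $m^k$ points of $\ell_1$ norm at most one, provided that
$$R\ge\tfrac12k^2\log(m+1)+Ck\big(k+\log(m+1)\big).$$

*Proof.* Index $km$ of the coordinates after the third by pairs $(q,a)$ with $1\le q\le k$ and $1\le a\le m$. For $n\in\{1,\dots,m\}^k$, let $x^n$ have third coordinate $\beta$, value $\beta/k$ at each coordinate $(q,n_q)$, and zeros elsewhere. Its $\ell_1$ norm is $2\beta\le1$.

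Take $h_q$ and $z_0$ from Lemma 9, and write $g=\Delta_{h_1}\cdots\Delta_{h_k}\sigma(z_0)$. For $\nu\in\{0,\dots,m\}^k$, let $w_\nu$ put weight $z_0/\sigma(\beta)$ on the third coordinate, and weight $h_q/\sigma(\beta/k)$ on $(q,\nu_q)$ whenever $\nu_q\ne0$. Then
$$w_\nu\cdot s^n=z_0+\sum_qh_q\mathbf 1[\nu_q=n_q].$$

These vectors are the leaves of a tree in which $\nu_q$ is chosen at depth $q$. There are $(m+1)^q$ edges at depth $q$, each of length at most $h_q/\sigma(\beta/k)\le2k(m+1)^{-q}$. Go from the origin to the root, traverse the tree depth first, and return. This closed polygon has length at most $2z_0/\sigma(\beta)+4k^2\le Ck^2$.

For $n'\in\{1,\dots,m\}^k$ and $S\subset\{1,\dots,k\}$, let $n'_S$ agree with $n'$ on $S$ and vanish elsewhere. By (2),
$$\sum_S(-1)^{k-|S|}\sigma(w_{n'_S}\cdot s^n)=g\,\mathbf 1[n=n'].$$
Multiply by $\eta\xi_{n'}/g$ and sum over $n'$. The hypothesis of Lemma 8 then holds with $\eta=\min\{\beta,|g|/(2m)^k\}$. By Lemma 9,
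$$\log(1/\eta)\le\tfrac12k(k+1)\log(m+1)+k\log(Ck^2)+k\log(2m)+C,$$
which gives the claim. ∎

### C.2 A Lattice in the Simplex

**Lemma 11.** Let $\sigma=\tanh$, let $d\ge4$, let $k$ be odd, and put $N=\binom{d-3+k}{k}$. If $R\ge Ck\log N$, then $\mathcal F(d,R)$ memorises $N$ points of $\ell_1$ norm at most one.

*Proof.* We first bound a derivative of tanh from below. Differentiating its partial fraction expansion gives
$$\tanh^{(k)}(z)=\pm k!\sum_{\omega\in\pi(\mathbb Z+1/2)}|\omega|^{-k-1}(1+\mathrm iz/\omega)^{-k-1},$$
where the sign depends only on the odd number $k$. For real $|z|\le1/(k+1)$, every summand has argument at most $2/\pi$ in absolute value, so its real part is at least half its modulus. The two summands with $\omega=\pm\pi/2$ have modulus at least $2^{-k-1}$. Thus $\tanh^{(k)}$ has constant sign on this interval, and
$$|\tanh^{(k)}(z)|\ge k!\,2^{-k-1}.\tag{7}$$

Index the inputs by the $N$ vectors $n\in\mathbb Z_{\ge0}^{d-2}$ with $\sum_in_i=k$. Choose $x^n$ with first two coordinates zero and $s^n=n/(2k)$. Its $\ell_1$ norm is at most one, because $\operatorname{artanh}y\le2y$ on $[0,1/2]$.

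For $0\le a<k$, let $v_{i,a}=e_i-(a/k)\mathbf 1$. Then $\|v_{i,a}\|_1\le d$ and $v_{i,a}\cdot s^n=(n_i-a)/(2k)$. Put $t=1/(Nkd)$. Let $G_n(s)$ be the difference (2) at $z=0$ whose $k$ steps are $t\,v_{i,a}\cdot s$, over the pairs $(i,a)$ with $0\le a<n_i$.

If $n'\ne n$, then $n'_i<n_i$ for some $i$. The step indexed by $(i,n'_i)$ vanishes at $s^{n'}$, so $G_n(s^{n'})=0$.

At $s^n$, every step lies in $[t/(2k),t/2]$. Their sum is at most $1/(k+1)$, since $N\ge k+1$. By (2), (7) and $k!\ge(k/e)^k$,
$$|G_n(s^n)|\ge\tfrac12\big(t/(4e)\big)^k.$$

Each $G_n$ is a signed sum of $2^k$ neurons $\sigma(w\cdot s)$ with $\|w\|_1\le1/N$. Let $\eta=(t/(8e))^k/(2N)$. For every $\xi\in\{0,1\}^N$, the vector $\eta\xi\in\mathbb R^N$ therefore lies in the convex hull of the vectors $\pm(\sigma(w\cdot s^n))_n$ with $\|w\|_1\le1/N$.

By Carathéodory's theorem, $N+1$ of these vectors suffice. Visiting each of their weights from the origin gives a closed polygon of length at most $4$. Finally, $\log(1/\eta)\le Ck\log N$, because $k\le N$ and $d\le2N$. Lemma 8 completes the proof. ∎

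## D Proof of Main Result

**Part (a).** Write $\Lambda=\log(d^2/R)$. The hypotheses give $\Lambda\to\infty$ and $R/\Lambda\to\infty$. They also give $\log d=o(\sqrt{R\Lambda})$. Indeed, $\Lambda\ge\log d$ when $R\le d$, and $R\Lambda\ge d$ eventually when $R>d$.

For a fixed $\kappa>0$, any integer $k=2\kappa\sqrt{R/\Lambda}+O(1)$ satisfies $\log(d/k)=(\tfrac12+o(1))\Lambda$. Hence
$$\tfrac12k^2\log(d/k)=(\kappa^2+o(1))R,\qquad k\log(d/k)=(\kappa+o(1))\sqrt{R\Lambda}.\tag{8}$$
Fix $\theta\in(0,1)$.

*Lower bound.* Take $\kappa=1-\theta$ and $m=\lfloor(d-3)/k\rfloor$. The term $Ck(k+\log(m+1))$ in Lemma 10 is $o(R)$. By (8), the lemma applies and gives $\log V\ge(1-\theta-o(1))\sqrt{R\Lambda}$.

*Upper bound.* Take $\kappa=1+\theta$ and $b=\lceil\log_2(8d/k)\rceil$. For $j\le k\le d$, Lemma 5 and $k^j/j!\le e^k$ give
$$D_j\le d\,4^j\frac{(2d)^j}{j!}\le de^k2^{bj}.$$
In Lemma 7 choose $Q=kb$ and $j_q=k+1-\lceil q/b\rceil$. Then
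$$J=\tfrac12bk(k+1),\qquad2^qD_{j_q}\le de^k2^{b(k+1)}\quad\text{for every }q.$$
By (8), $J\log2=((1+\theta)^2+o(1))R$, while $Q+\log(dR)=o(R)$. So (5) eventually holds with $\epsilon=e^{-\theta R}$, and (6) gives
$$\log H(e^{-\theta R})\le b(k+1)\log2+k+O(\log d)=(1+\theta+o(1))\sqrt{R\Lambda}.\tag{9}$$
Eventually $e^{-\theta R}\le\gamma$. Apply (1), and let $\theta\to0$ in both bounds.

**Parts (b) and (c), upper bounds.** Let $a=\log(1/\epsilon)$. In Lemma 7 take $Q=d$, and take every $j_q$ equal to $j=\lceil C(R+a)/d\rceil$. Condition (5) holds because $R\ge d$.

In part (b), with $\epsilon=\gamma$, we have $j=O(d)$ and $D_j\le d\,4^j2^{d+j}$. Hence $\log V=O(d)$.

In part (c), put $u'=(R+a)/d^2\ge1$. Then $j\le Cdu'$, $Rj^2\le Cd^4u'^3$ and $\binom{d+2j}{d}\le(Cu')^d$. The bound for tanh in Lemma 5 gives
$$H(\epsilon)\le Cd^4Rj^2\,2^d\binom{d+2j}{d}\le(Cu')^{d+3}.\tag{10}$$
Take $\epsilon=\gamma$ and apply (1).

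**Parts (b) and (c), lower bounds.** In part (b), use Lemma 10 with $m=2$ and $k=\lfloor cd\rfloor$, for a small enough $c>0$. This gives $V\ge2^k$.

In part (c), let $k$ be the largest odd integer not exceeding $c_1du/\log u$, where $c_1$ is a small constant. For large $u$, the number $N$ in Lemma 11 satisfies
$$\log N\le d\log\big(e(1+k/d)\big)\le2d\log u.$$
Hence $Ck\log N\le2Cc_1R\le R$, and
$$V\ge N\ge(k/d)^{d-3}\ge\Big(\frac{c_1u}{2\log u}\Big)^{d-3}.\qquad∎$$

**Proof of Corollary 2.** Composing with the loss does not increase sup-norm distances. Dudley's inequality for a $[0,1]$-valued class (van der Vaart and Wellner, 1996) bounds the expected supremum by
$$\frac C{\sqrt n}\int_0^1\sqrt{1+H(\epsilon)}\,d\epsilon.$$

In case (a), inequality (9) covers $\epsilon\ge e^{-\theta R}$. For $a=\log(1/\epsilon)\ge\theta R$, apply Lemma 7 with $Q=\lceil a/2\rceil$ and every $j_q$ equal to a large constant depending on $\theta$ and $\sigma$. Since $\log(dR)=o(a)$ uniformly in this range, (6) eventually gives $H(\epsilon)\le1/\epsilon$. This range contributes $O(1)$ to the integral. Let $\theta\to0$.

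In case (c), inequality (10) gives $H(\epsilon)\le(Cu)^{d+3}(1+a/R)^{d+3}\le(Cu)^{d+3}/\epsilon$, because $d+3\le R$. Integrating gives the claim.

For the converse, use the uniform distribution on a memorised set, with independent uniform labels in $\{0,1\}$. At least half of the points are unseen. On each unseen point, any prediction has expected absolute error at least $1/2$. Some fixed labelling attains at least this average. ∎

## E Related Work

The closest results are those of Marion (2023) and Hanson and Raginsky (2024), discussed in Section 1. The form of the bound of Bartlett et al. (2017) quoted there is the one derived by Marion. Golowich et al. (2018) obtain depth-independent bounds in terms of products of layer norms. E et al. (2019) use a weighted path norm for ReLU residual networks, and Huang et al. (2026) study bounds for deep residual networks through their continuous-depth limit. The approach of Long and Sedghi (2020) depends only logarithmically on the Lipschitz constant, but pays for the number of parameters. Fermanian et al. (2021) and Bleistein and Guilloux (2024) treat continuous-time models whose inputs are paths. Vardi et al. (2022) show that smoothness of the activation can change the sample complexity of networks with one hidden layer. They also stress that lower bounds on sample complexity should concern fat-shattering, since the Rademacher complexity of unbounded outputs does not suffice.

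Several ingredients of our proofs are classical. The expansion in Appendix A is the expansion in elementary differentials of Butcher (1963). Truncating such an expansion on short pieces of a single length underlies the high-order Euler schemes of rough path theory (Friz and Victoir, 2010). Bounding entropy by rounding Taylor coefficients goes back to Kolmogorov and Tikhomirov (1959). Finite differences of an activation were used to build products by Mhaskar (1996) and Lin et al. (2017). Kidger and Lyons (2020) simulate a wide layer with a few reusable coordinates. Our additions are the recursion across scales in Lemma 6 and the tree construction in Lemma 10 that matches it.

## F Other Activations and Architectures

**Proof of Proposition 3.** ReLU, GELU and SiLU are continuous and vanish at zero. They satisfy $\sigma(z)\ge z/2$ for $z\ge0$, and $|\sigma(z)-\max(z,0)|\le1$ on $\mathbb R$.

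Given $N$, put $K=9N^2$ and $h=K/N$. The map $z\mapsto z+\sigma(z)$ fixes zero and multiplies positive numbers by at least $3/2$. After $O(\log N)$ iterations, the image of $[0,1]$ contains $[0,K]$. Apply these iterations to coordinates two and three. By the intermediate value theorem, we can choose inputs $x^1,\dots,x^N$ whose first three coordinates are sent to $(0,ih,K)$.

Now subtract $h$ from the second coordinate $N+1$ times, using the third coordinate as the source. This costs $(N+1)h/\sigma(K)\le4$. Given $S\subset\{1,\dots,N\}$, we can meanwhile add to the first coordinate, at cost at most $4$, the quantity
$$\frac1N\sum_{j\in S}\Big[\sigma\big((i-j+1)h\big)-2\sigma\big((i-j)h\big)+\sigma\big((i-j-1)h\big)\Big].$$
For ReLU this equals $9\cdot\mathbf 1[i\in S]$. For the other two activations it is within $4$ of that value. So $N$ points are $\tfrac12$-shattered with total norm $O(\log N)$.

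For hard tanh, $\sigma(z)=\max(-1,\min(z,1))$. The proof of Lemma 8 applies with $\beta=1/2$, since it uses only the behaviour of $\sigma$ on $[0,\beta]$. Take
$$x^i=\Big(0,0,1,\frac i{N+1}\Big)\quad(1\le i\le N),\qquad w_j=\Big(1-\frac j{N+1},1\Big)\quad(0\le j\le N+1),$$
padded with zeros. The $w_j$ lie on a closed polygon of length $4$ through the origin. The second difference in $j$ of $\sigma(w_j\cdot s^i)$ is $-\mathbf 1[i=j]/(N+1)$. Lemma 8 with $\eta=1/(4N(N+1))$ then memorises these points with total norm $2\log N+O(1)$. ∎

**Proof of Proposition 4.** In this proof constants may depend on $d$, $\sigma$ and $\gamma$. Measure a group of blocks by its sum of $\|v_\mu\|_\infty$. As in Lemma 7, cut the network into $O(R)$ pieces, each of which is either a single block or a group of measure at most $\rho/(2B)$.

Since $|\operatorname{Im}(w_\mu\cdot x)|\le|\operatorname{Im}x|$, the displacement produced by each piece is holomorphic on $|\operatorname{Im}x|<\rho/2$ and bounded there by $BR$. All real states lie in the cube $[-1-BR,1+BR]^d$. Any final segment of the network is $e^R$-Lipschitz in $\ell_\infty$. By the replacement argument of Lemma 7, it suffices to specify each piece on this cube to accuracy $e^{-CR}$.

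Cover the cube by $O(R^d)$ cubes of half-side $\rho/8$. Apply Cauchy's estimate on the polydisc of radius $\rho/4$ about each centre. It bounds the Taylor term of multi-index $\alpha$ by $BR\,2^{-(\alpha_1+\dots+\alpha_d)}$ on the small cube. The required accuracy is therefore reached with $O(R^d)$ coefficients, each given to $O(R)$ bits.

Multiplying the numbers of pieces, cubes, coefficients and bits gives $H(\gamma)=O(R^{2d+2})$. Inequality (1) completes the proof. ∎
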